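# A Short Proof of the Consistency of Numerical Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hong, Mahajan and Nekipelov showed that finite differences of a possibly discontinuous sample moment consistently estimate the population derivative whenever the step size satisfies $\epsilon_n\to0$ and $n\epsilon_n/\log n\to\infty$. Their proof rests on a rate theorem for empirical processes. This paper gives a short proof from first principles, under the same assumptions. First, we show that the Chernoff bound for one function holds uniformly over the class at a polynomial price. This needs only Jensen's inequality and the fact that normalized weights sum to one. Second, we deduce the theorem, with a uniform rate. Finally, we use the same bound to recover the consistency and asymptotic normality of estimators defined by numerical first-order conditions.

JEL Classification: C13; C14

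Keywords: Numerical derivative, polynomial discrimination, Chernoff bound, exchangeability

## 1 Introduction

Standard errors for extremum estimators involve derivatives of population moments. When the sample moment is not differentiable, these are usually estimated by finite differences with a step size $\epsilon_n\to 0$. The classical sufficient condition for consistency is $\sqrt n\,\epsilon_n\to\infty$ (Newey and McFadden (1994)). Hong, Mahajan and Nekipelov (2010), henceforth HMN, showed that $n\epsilon_n/\log n\to\infty$ is enough, and that the derivative may be evaluated at any consistent estimator. This is their Theorem 2, whose uniform form is their Lemma 1. We take it as their main theorem, since their analysis of discontinuous objective functions is built on it.

HMN obtain the result from Theorem II.37 of Pollard (1984). Written out, that route needs an entropy bound uniform over probability measures, symmetrization by random signs, Hoeffding's inequality, and a second symmetrization to control sample second moments. Later work handles the last step in other ways. Van der Vaart and Wellner (2011) use contraction together with an entropy integral, and Maurer and Pontil (2009) use concentration of the sample variance. Liang, Rakhlin and Sridharan (2015) and Zhivotovskiy and Hanneke (2016) symmetrize with a negative offset. Portier (2026) proves an elementary inequality for nonnegative functions, normalized by their means. It does not apply directly here, because finite differences are signed and the assumption is on their second moments. The shortest applicable argument we know is the uniform Bernstein inequality of Li, Han and Jun (2026, Lemma 21), which combines a ghost sample and Jensen's inequality with an auxiliary inequality in two variables. It assumes a uniform $L_2$ entropy bound, so Pollard's entropy lemmas would still be needed to reach HMN's theorem.

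Our proof has two steps. We embed the sample in an $n\times n$ array to show that the identity $E\prod_i (e^{h(Z_i)}/Ee^{h(Z_i)})=1$ survives a supremum over $h$, up to a factor that counts the patterns of values on the array. We then count these patterns from the definition of polynomial discrimination. No uniform entropy bound, random signs or chaining are used. Sample second moments never arise, so no device is needed to remove them. The variance enters only through $e^x\le1+x+x^2$, as it does for a single function.

The ingredients have precedents. Counting patterns on an enlarged sample is due to Vapnik and Chervonenkis (1971), and enlarging it to size $n^2$ is due to Devroye (1982). Catoni (2007, Chapter 3) treats classification errors by pairing each observation with several exchangeable shadow copies and integrating them out by convexity. Lemma 1 below is a version of that idea for real-valued functions, with a complexity measure like that of Maurer and Pontil (2009). Lemma 2 is a crude form of the quantization argument in Anthony and Bartlett (1999, Chapter 12). Our contribution is the short complete argument that results from combining them.

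Section 2 contains the whole proof of the main theorem. Section 3 derives HMN's Theorems 6 and 9 on extremum estimators. Their other results, including the semiparametric and U-statistic extensions, are not revisited.

## 2 Estimating derivatives of non-smooth sample moments

### 2.1 Definitions and assumptions

Let $Z_1,\dots,Z_n$ be i.i.d. with law $P$ on $\mathcal Z$, where $n\ge2$. Write $Ph=Eh(Z_1)$ and $P_nh=n^{-1}\sum_ih(Z_i)$. For $\theta\in\Theta\subset\mathbb R^d$ put $\hat g(\theta)=P_ng(\cdot,\theta)$ and $g(\theta)=Pg(\cdot,\theta)$, and let $G$ be the gradient of $g(\theta)$. We take $g$ real-valued, since vector moments can be treated one component at a time. Throughout, $\|\cdot\|$ is the maximum norm, $e_j$ is the $j$th unit vector, and $C$ denotes constants that do not depend on $n$.

The central formula of order $p$ has weights $c_{-p},\dots,c_p$ determined by
$$\sum_{l=-p}^pc_l\,l^i=\mathbf 1\{i=1\},\qquad i=0,\dots,2p. \tag{2.1}$$
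This Vandermonde system has a unique solution and is also solved by $(-c_{-l})$, so $c_{-l}=-c_l$. The numerical gradient therefore has components
$$\left[L^{\epsilon}_{1,p}f(\theta)\right]_j=\frac1\epsilon\sum_{l=1}^pc_l\left[f(\theta+l\epsilon e_j)-f(\theta-l\epsilon e_j)\right],\qquad\text{with}\quad 2\sum_{l=1}^plc_l=1. \tag{2.2}$$

Fix a set $T\subset\Theta$ containing the true value $\theta_0$, and $t_0>0$ such that $\theta+te_j\in\Theta$ for all $\theta\in T$, all $j$ and $|t|\le t_0$.

**ASSUMPTION 1.** *The class $\mathcal F=\{g(\cdot,\theta):\theta\in\Theta\}$ satisfies the following, for positive constants $K$, $A$ and $V$.*

*(i) It is uniformly bounded.*

*(ii) $P\left(g(\cdot,\theta+te_j)-g(\cdot,\theta-te_j)\right)^2\le Kt$ for all $\theta\in T$, all $j$ and $0<t\le t_0$.*

*(iii) Its graphs have polynomial discrimination. That is, the sets $\{(z,y):0\le y\le f(z)\text{ or }f(z)\le y\le0\}$, $f\in\mathcal F$, pick out at most $Am^V$ subsets from any $m$ points of $\mathcal Z\times\mathbb R$.*

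**ASSUMPTION 2.** *For each $j$, $g(\theta+te_j)=g(\theta)+tG_j(\theta)+o(t)$ as $t\to0$, uniformly in $\theta\in T$. The gradient $G$ is continuous at $\theta_0$.*

When $T$ is a neighborhood of $\theta_0$, Assumption 1 is HMN's Assumption 5, and Assumption 2 is the first-order part of their Assumption 4. After rescaling, we may and do assume that $|g(z,\theta)|\le1/2$.

We keep the usual measurability convention, which HMN inherit from Pollard. It is needed only for the suprema in (2.4) below. In our application these are measurable, after completion, if $\Theta$ is Borel and $g$ is jointly measurable, or if they can be restricted to a countable subset of $\Theta$. All other expectations and probabilities may be read as outer ones.

### 2.2 A uniform Chernoff bound

Let $\mathcal H$ be a class of measurable functions from $\mathcal Z$ to $[-1,1]$. Say that $\mathcal H$ *has at most $N$ types* if, for any $n^2$ points of $\mathcal Z$, there are $h_1,\dots,h_N\in\mathcal H$ such that each $h\in\mathcal H$ is within $1/n$ of some $h_a$ at all of these points.

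**LEMMA 1.** *If $\mathcal H$ has at most $N$ types, then*
$$E\sup_{h\in\mathcal H}\ \prod_{i=1}^n\frac{e^{h(Z_i)}}{Pe^h}\le e^{10}N. \tag{2.3}$$

*Proof.* Extend the sample to an i.i.d. array $(Z_{ik})_{1\le i,k\le n}$ with first column $Z_{i1}=Z_i$. For each choice $\kappa\in\{1,\dots,n\}^n$ of one entry per row, define
$$w_{ik}(h)=\frac{e^{h(Z_{ik})}}{\sum_{m=1}^ne^{h(Z_{im})}},\qquad W_\kappa(h)=\prod_{i=1}^nw_{i\kappa_i}(h).$$
The weights in each row sum to one, so $\sum_\kappa W_\kappa(h)=1$ for every $h$.

Choose $h_1,\dots,h_N$ for the points of the array. If $h$ is within $1/n$ of $h_a$ at these points, then $w_{ik}(h)\le e^{2/n}w_{ik}(h_a)$, and so $W_\kappa(h)\le e^2W_\kappa(h_a)$. Hence
$$\sum_\kappa\sup_hW_\kappa(h)\le e^2\sum_{a=1}^N\sum_\kappa W_\kappa(h_a)=e^2N. \tag{2.4}$$
Permuting entries within rows does not change the law of the array, so the $n^n$ terms on the left have the same expectation. Taking $\kappa=(1,\dots,1)$ gives
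$$E\sup_h\prod_{i=1}^n n\,w_{i1}(h)\le e^2N. \tag{2.5}$$

Now fix the first column, and let $E'$ be expectation over the other entries. Since $e^{h(Z_i)}\le e^2Pe^h$, the row average $n^{-1}\sum_me^{h(Z_{im})}$ has mean at most $(1+e^2/n)Pe^h\le e^{8/n}Pe^h$. Independence of the rows and Jensen's inequality for $1/x$ give, for every $h$,
$$E'\prod_{i=1}^nn\,w_{i1}(h)\ge e^{-8}\prod_{i=1}^n\frac{e^{h(Z_i)}}{Pe^h}.$$
Since $\sup_hE'\le E'\sup_h$, (2.3) follows from (2.5). $\square$

The next step is the familiar calculation for a single function.

**COROLLARY 1.** *If $\mathcal H$ has at most $N$ types, then for $\sigma>0$ and $0<\lambda\le1$,*
$$E\sup_{h\in\mathcal H:\,Ph^2\le\sigma^2}|P_nh-Ph|\le\lambda\sigma^2+\frac{11+\log N}{n\lambda}. \tag{2.6}$$

*Proof.* Call the supremum $S$. If $Ph^2\le\sigma^2$, the bound $e^x\le1+x+x^2$ on $[-1,1]$ gives $Pe^{\pm\lambda h}\le\exp(\pm\lambda Ph+\lambda^2\sigma^2)$. The classes $\lambda\mathcal H$ and $-\lambda\mathcal H$ each have at most $N$ types. Applying Lemma 1 to both and adding,
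$$E\exp\left(n\lambda S-n\lambda^2\sigma^2\right)\le2e^{10}N\le e^{11}N. \tag{2.7}$$
Jensen's inequality gives (2.6). $\square$

### 2.3 Consistency of finite-difference derivatives

It remains to count the types of the differences that appear in (2.2).

**LEMMA 2.** *Under Assumption 1, the class $\mathcal D=\{f-f':f,f'\in\mathcal F\}$ has at most $N$ types, where $\log N\le C\log n$.*

*Proof.* Given $n^2$ points $z$, form the test points $(z,k/(4n))$ for integers $|k|\le2n$. There are at most $5n^3$ of them, so the graphs pick out at most $A(5n^3)^V$ subsets. The subset picked out by the graph of $f$ determines each $f(z)$ truncated toward zero to a multiple of $1/(4n)$. Two functions with the same subset therefore differ by at most $1/(2n)$ at every given $z$. Choose one function for each subset. Their pairwise differences number at most $A^2(5n^3)^{2V}$ and approximate every member of $\mathcal D$ to within $1/n$ at the given points. $\square$

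**THEOREM 1** (HMN, Lemma 1 and Theorem 2). *Let $\epsilon_n\to0$ and $n\epsilon_n/\log n\to\infty$. Under Assumption 1,*
$$E\sup_{\theta\in T}\left\|L^{\epsilon_n}_{1,p}\hat g(\theta)-L^{\epsilon_n}_{1,p}g(\theta)\right\|=O\left(\sqrt{\frac{\log n}{n\epsilon_n}}\right). \tag{2.8}$$
*Under Assumptions 1 and 2,*
$$\sup_{\theta\in T}\left\|L^{\epsilon_n}_{1,p}\hat g(\theta)-G(\theta)\right\|=o_p(1). \tag{2.9}$$
*Consequently, if $T$ is a neighborhood of $\theta_0$ and $\hat\theta\xrightarrow{p}\theta_0$, then $L^{\epsilon_n}_{1,p}\hat g(\hat\theta)\xrightarrow{p}G(\theta_0)$.*

*Proof.* By (2.2), each component of the difference in (2.8) has the form $\epsilon_n^{-1}\sum_{l=1}^pc_l(P_nh_l-Ph_l)$ with $h_l\in\mathcal D$. Once $p\epsilon_n\le t_0$, Assumption 1(ii) gives $Ph_l^2\le Kp\epsilon_n$. By Corollary 1 and Lemma 2, the left side of (2.8) is at most
$$C\left(\lambda+\frac{\log n}{\lambda\,n\epsilon_n}\right)\qquad\text{for every }0<\lambda\le1.$$
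The choice $\lambda=\sqrt{\log n/(n\epsilon_n)}$, which tends to zero, proves (2.8).

Assumption 2 and $2\sum_{l=1}^p lc_l=1$ give $L^{\epsilon_n}_{1,p}g\to G$ uniformly on $T$, which proves (2.9). For the last claim, $\hat\theta\in T$ with probability tending to one, and $G(\hat\theta)\xrightarrow{p}G(\theta_0)$ by continuity. $\square$

**Remark:** Pollard's theorem gives almost sure convergence, and so does this argument. Take $\mathcal H=\mathcal D$, $\sigma^2=Kp\epsilon_n$ and a fixed $\lambda$ in (2.7). By Markov's inequality, the event $S/\epsilon_n>2\lambda Kp$ has probability at most $e^{11}N\exp(-\lambda^2Kp\,n\epsilon_n)$. This is summable in $n$ for every $\lambda\in(0,1]$, so the Borel–Cantelli lemma applies.

## 3 Estimators defined by numerical first-order conditions

### 3.1 Consistency

Now regard $\hat g$ as a sample objective function and $T$ as the set over which it is optimized. The estimator $\hat\theta\in T$ is an approximate zero of the numerical gradient. HMN's Theorem 6 consists of (2.9) for this $T$, together with the following consequence.

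**THEOREM 2** (HMN, Theorem 6). *Let Assumptions 1 and 2 hold, with $\epsilon_n\to0$ and $n\epsilon_n/\log n\to\infty$. Suppose that every sequence $\theta_k\in T$ with $G(\theta_k)\to0$ converges to $\theta_0$. If $L^{\epsilon_n}_{1,p}\hat g(\hat\theta)=o_p(1)$, then $\hat\theta\xrightarrow{p}\theta_0$.*

*Proof.* By (2.9), $G(\hat\theta)=o_p(1)$. By hypothesis, $\|G\|$ is bounded away from zero on $\{\theta\in T:\|\theta-\theta_0\|\ge\delta\}$ for each $\delta>0$. $\square$

HMN display Assumption 1(ii) only near $\theta_0$, but for their Theorem 6 it has to be read on all of $T$, as here. To see this, let $Z_i=\pm1$ with equal probabilities, $T=[-1,1]$ and $g(z,\theta)=-\theta^2+z\mathbf 1\{\theta>1/2\}$. With $p=1$ and $\epsilon_n=n^{-1/2}$, the error at $\theta=1/2$ is $\sum_iZ_i/(2\sqrt n)$, which does not vanish.

### 3.2 Rate of convergence and limit distribution

The limit distribution requires a bound on the bias and a nonsingular Hessian.

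**ASSUMPTION 3.** *The set $T$ is a neighborhood of $\theta_0$, and for each $j$, uniformly in $\theta\in T$,*
$$g(\theta+te_j)=\sum_{i=0}^{2p}\frac{t^i}{i!}\,\partial_j^ig(\theta)+O\left(|t|^{2p+1}\right).$$
*Moreover $G(\theta_0)=0$, and $G$ has a nonsingular derivative $H$ at $\theta_0$.*

Define the normalized numerical score
$$\xi_n=\sqrt{n\epsilon_n}\left(L^{\epsilon_n}_{1,p}\hat g(\theta_0)-L^{\epsilon_n}_{1,p}g(\theta_0)\right).$$

**THEOREM 3** (HMN, Theorem 9). *Let Assumptions 1 and 3 hold, with $n\epsilon_n^3\to\infty$ and $n\epsilon_n^{4p+1}\to0$. If $\hat\theta\xrightarrow{p}\theta_0$ and $L^{\epsilon_n}_{1,p}\hat g(\hat\theta)=o_p(1/\sqrt{n\epsilon_n})$, then*
$$\sqrt{n\epsilon_n}\,(\hat\theta-\theta_0)=-H^{-1}\xi_n+o_p(1)=O_p(1).$$
*In particular, if $\xi_n\xrightarrow{d}N(0,\Omega)$, then $\sqrt{n\epsilon_n}\,(\hat\theta-\theta_0)\xrightarrow{d}N(0,H^{-1}\Omega H^{-1})$.*

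HMN's bias condition $n\epsilon_n^{p+1}\to0$ implies ours. The hypothesis on $\xi_n$ is their Assumption 12. They write it for an unweighted two-point difference, but their proof and variance formula apply it to $\xi_n$.

The proof is in the Appendix. Unlike Theorems 1 and 2, it uses a short chaining argument, which keeps logarithms out of the condition $n\epsilon_n^3\to\infty$.

## 4 Conclusion

The condition $n\epsilon_n/\log n\to\infty$ has a simple source. At one parameter value, the Chernoff bound makes an error of fixed size exponentially unlikely in $n\epsilon_n$. By Lemmas 1 and 2, the supremum over all parameter values costs only a power of $n$. The condition says that the exponential beats every such power.

## A Proofs

Theorem 3 is proved by Kolmogorov's dyadic chaining, followed by the linearization argument of Huber (1967) and Pakes and Pollard (1989). Write $\nu=\hat g-g$.

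### A.1 A bound on local increments

Choose $\rho>0$ such that $2\rho\le t_0$ and the cube $B=\{\theta:\|\theta-\theta_0\|\le2\rho\}$ lies in $T$. Changing one coordinate at a time, Assumption 1(ii) and the triangle inequality in $L_2(P)$ give
$$P\left(g(\cdot,\theta)-g(\cdot,\theta')\right)^2\le d^2K\|\theta-\theta'\|,\qquad\theta,\theta'\in B. \tag{A.1}$$

**LEMMA 3.** *Under Assumption 1, uniformly over $\|\tau-\theta_0\|\le\rho$ and $s\ge n^{-1/2}$,*
$$E\sup_{\|u\|\le\min(s,\rho)}|\nu(\tau+u)-\nu(\tau)|\le C\sqrt{s/n}.$$

*Proof.* Put $b=(11+\log N)/n$. With $\lambda=\min(1,\sqrt b/\sigma)$, the right side of (2.6) is at most
$$2\sigma\sqrt b+2b. \tag{A.2}$$

Let $u_0=0$. For $k\ge1$, obtain $u_k$ by truncating each coordinate of $u$ toward zero to a multiple of $2^{-k}s$. Then $\tau+u_k\in B$ and $\|u-u_k\|\le2^{-k}s$ for all $k\ge0$. With $m=\lceil\log_2n\rceil$,
$$\nu(\tau+u)-\nu(\tau)=\sum_{k=1}^m\left[\nu(\tau+u_k)-\nu(\tau+u_{k-1})\right]+\left[\nu(\tau+u)-\nu(\tau+u_m)\right].$$
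Each bracket equals $P_nh-Ph$ for some $h\in\mathcal D$.

As $u$ varies, the $k$th bracket involves at most $(2^{k+1}+1)^{2d}$ functions, and hence at most that many types. By (A.1), the bound (A.2) applies to it with $\sigma^2=C2^{-k}s$ and $b\le Ck/n$. For the last bracket, (A.1) and Lemma 2 allow $\sigma^2=Cs/n$ and $b\le C\log n/n$. The expected supremum is therefore at most
$$C\sum_{k=1}^m\left(\sqrt{\frac{k2^{-k}s}{n}}+\frac kn\right)+C\,\frac{\sqrt{s\log n}+\log n}{n}\le C\left(\sqrt{\frac sn}+\frac{\log^2n}{n}\right).$$
The last term is absorbed because $\sqrt{s/n}\ge n^{-3/4}$. $\square$

### A.2 Proof of Theorem 3

Write $L=L^{\epsilon_n}_{1,p}$ and $r=(n\epsilon_n)^{-1/2}$. For large $n$ we have $r\ge n^{-1/2}$ and $p\epsilon_n\le\rho$. If $k\ge0$ is the least integer with $\|u\|\le2^kr$, then $r+\|u\|\ge2^{k-1}r$. Lemma 3 therefore gives
$$E\sup_{\|u\|\le\rho}\frac{|\nu(\tau+u)-\nu(\tau)|}{r+\|u\|}\le\sum_{k\ge0}\frac{C\sqrt{2^kr/n}}{2^{k-1}r}\le\frac C{\sqrt{nr}}.$$
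Apply this at the $2pd$ points $\tau=\theta_0\pm l\epsilon_ne_j$. By (2.2),
$$E\sup_{\|u\|\le\rho}\frac{\|L\nu(\theta_0+u)-L\nu(\theta_0)\|}{r+\|u\|}\le\frac{C}{\epsilon_n\sqrt{nr}}=\frac{C}{(n\epsilon_n^3)^{1/4}}\to0. \tag{A.3}$$

Put $\hat u=\hat\theta-\theta_0=o_p(1)$. By (2.1) and Assumption 3, $Lg=G+O(\epsilon_n^{2p})$ uniformly on $T$. Also $\epsilon_n^{2p}=o(r)$, because $n\epsilon_n^{4p+1}\to0$. Thus $Lg(\hat\theta)=H\hat u+o_p(r+\|\hat u\|)$. Since $L\nu(\theta_0)=r\xi_n$, (A.3) gives
$$o_p(r)=L\hat g(\hat\theta)=r\xi_n+H\hat u+o_p(r+\|\hat u\|). \tag{A.4}$$
The vector $\xi_n$ has mean zero, and its variance is bounded by Assumption 1(ii), so $\xi_n=O_p(1)$. As $H$ is nonsingular, (A.4) implies $\|\hat u\|\le O_p(r)+o_p(1)\|\hat u\|$, and hence $\hat u=O_p(r)$. Substituting this into (A.4) yields $\hat u/r=-H^{-1}\xi_n+o_p(1)$. The last claim follows from Slutsky's lemma. $\square$
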